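# The sharp accuracy limit of perturbed iterations for Lipschitz pseudocontractive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be an $L$-Lipschitz pseudocontractive self-mapping of a closed convex set $K$ of diameter one in a Banach space, and suppose that an evaluation of $Tx$ returns a point of $K$ within distance $\delta$ of it. We study the smallest residual $\|x-Tx\|$ that can be guaranteed on all such sets with a number of evaluations fixed in advance. For every fixed $L\ge1$ it is $(2+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$. For nonexpansive mappings and $\delta\le1/2$ we find it to within $2\delta^2$. The lower bound holds for all algorithms, including adaptive and randomized ones, on a single subset of $C[0,1]$. We also show that the exact worst-case minimal displacement of self-mappings satisfying $\|Sx-Sy\|\le\|x-y\|+\eta$, $0<\eta\le1$, is $\eta\log(e/\eta)$. An explicit iteration with long memory attains the optimal order of accuracy. With unbiased random errors of bounded variance in a separable space of type 2, and when $T$ has a fixed point, it reaches expected residual $\varepsilon$ from $\tilde O(\varepsilon^{-3})$ samples.

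*Keywords:* Pseudocontractive mapping, perturbation, minimal displacement, oracle complexity, Banach space.

*2020 MSC:* 47H09, 47H10, 47J26, 65J15.

## 1. Introduction

Let $K$ be a nonempty convex subset of a real Banach space $E$. A mapping $T:K\to K$ is *pseudocontractive* if
$$\|x-y\|\le\|x-y+r((I-T)x-(I-T)y)\|,\qquad x,y\in K,\ r>0.\tag{1.1}$$
Every nonexpansive mapping has this property. We call $\|x-Tx\|$ the *residual* of $x$.

The Mann iteration can fail for Lipschitz pseudocontractions [9]. Convergent replacements were found by Ishikawa [15], Bruck [7], Schu [20] and Chidume and Zegeye [10]. Since computations are inexact, Yao, Zhu, Kang and Liou considered a perturbed scheme and obtained the following result.

**Theorem 1.1** ([24]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm. Let $K$ be closed, and let its bounded closed convex subsets have the fixed point property for nonexpansive mappings. Let $T:K\to K$ be a Lipschitz pseudocontraction with a fixed point. Suppose that $\alpha_n,\beta_n\in(0,1)$, that $\sum\beta_n=\infty$, and that*
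$$\beta_n,\qquad \frac{\beta_n}{\alpha_n},\qquad\frac{\alpha_n^2}{\beta_n},\qquad\frac1{\beta_n}\Big|\frac{1-\beta_{n-1}}{1-\beta_n}-\frac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\Big|$$
*tend to zero. If $u_n\to u$ in $K$, then $x_{n+1}=\beta_nu_n+(1-\beta_n)(\alpha_nTx_n+(1-\alpha_n)x_n)$ converges strongly to a fixed point of $T$.*

An error in $Tx_n$ can be absorbed into $u_n$ only if it is $o(\beta_n/\alpha_n)$. Quantitative results for vanishing errors and nonexpansive mappings are given in [5, 13]. Rounding and discretization errors, however, usually stay at a fixed level $\delta$. For such errors, the main estimate of Bravo, Cominetti and Pavez-Signé has the following special case.

**Theorem 1.2** ([5]). *Let $K$ have diameter $D$ and let $T:K\to K$ be nonexpansive. If $x_{n+1}=(x_n+y_n)/2$, where $y_n\in K$ and $\|y_n-Tx_n\|\le\delta$, then $\|x_n-Tx_n\|\le C(D/\sqrt n+\delta\sqrt n)$ for an absolute constant $C$.*

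The best choice of $n$ gives a residual of order $\sqrt{\delta D}$. The same order follows by anchoring from the estimate for roughly contractive mappings in [19]. Such a guarantee retains only half of the correct digits.

For unbiased random errors of bounded variance, Bravo and Contreras [6] proved that $\tilde O(\varepsilon^{-5})$ samples give expected residual $\varepsilon$ for nonexpansive mappings in finite-dimensional normed spaces. They also proved a lower bound $\Omega(\varepsilon^{-3})$ for a class of methods that includes averaged iterations. Here $\tilde O$ hides logarithmic factors. See [16, 21] for further recent work on stochastic anchored iterations.

**Question 1.3.** *How small a residual can be guaranteed in a general Banach space when each evaluation of $T$ may be wrong by $\delta$?*

We answer this question for algorithms whose number of evaluations is arbitrary but fixed in advance. For nonexpansive mappings on sets of diameter $D\ge2\delta$, the worst-case answer lies between
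$$\delta+2\delta\log\frac D{2\delta}\qquad\text{and}\qquad\delta+2\delta\log\frac{D+\delta}{2\delta}.$$
As $\delta\to0$, the leading term is the same for pseudocontractions with any fixed Lipschitz constant. Thus the square-root loss can be avoided, while a logarithmic loss cannot. We then give an efficient iteration with the optimal order of accuracy, and use it to lower the exponent $5$ of [6] to $3$.

Recursive bounds for distances between iterates go back to Baillon and Bruck [2]. Their optimal transport form, on which our extremal set is modelled, was developed for exact evaluations in [3, 4, 11]. Our lower bound counts records in a system of coupled Markov chains, by an argument patterned on the Chen–Fox–Lyndon factorization [8] and Spitzer's identity [22]. The weights of the efficient iteration were suggested by Dungey's subordination of linear operators [14], and their analysis uses a variant of the Mineka coupling [17].

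## 2. Preliminaries

Logarithms are natural unless a base is shown, and $C$ denotes absolute constants. A mapping $S:K\to K$, not necessarily continuous, is *$\eta$-nonexpansive* if
$$\|Sx-Sy\|\le\|x-y\|+\eta,\qquad x,y\in K.$$

A *$\delta$-oracle* for $T$ answers a query $x\in K$ with a point $y\in K$ such that $\|y-Tx\|\le\delta$. An *algorithm with $N$ evaluations* makes at most $N$ queries and returns a point of $K$. Its queries and its output may depend arbitrarily on $E$, $K$, $\delta$ and the earlier answers. A randomized algorithm may also use a random seed, on which they depend measurably.

For finitely supported probability measures $x,y$ on a metric space $(M,c)$, let $W(x,y)$ be the minimum of $\int c\,d\Gamma$ over all couplings $\Gamma$ of $x$ and $y$. This is a metric. The Arens–Eells construction realizes it by a norm.

**Lemma 2.1** ([23, Chapter 3]). *Let $(M,c)$ be a countable metric space with a base point $*$. There is a separable Banach space containing $M$, with $*=0$, such that*
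$$\Big\|\sum_a x(a)\,a-\sum_a y(a)\,a\Big\|=W(x,y)$$
*for all finitely supported probability measures $x,y$ on $M$.*

We also use the standard passage from a pseudocontraction to its resolvent.

**Lemma 2.2.** *Let $K$ be closed and convex, and let $T:K\to K$ be an $L$-Lipschitz pseudocontraction, $L\ge1$. Let $0<\theta\le1/2$ and $s=\theta/L$. The equation $Rx=(1-s)x+sTRx$ defines a nonexpansive mapping $R:K\to K$ with the same fixed points as $T$, and*
$$\|x-Tx\|\le\frac{1+\theta}{s}\|x-Rx\|.\tag{2.1}$$
*If*
$$z_0=x,\qquad z_{i+1}=(1-s)x+s(Tz_i+e_i),\qquad Tz_i+e_i\in K,\tag{2.2}$$
*then*
$$\|z_{i+1}-Rx\|\le\theta\|z_i-Rx\|+s\|e_i\|.\tag{2.3}$$
*In particular, if $\operatorname{diam}K\le D$ and $\theta^jD\le\theta\delta$, then $j$ calls of a $\delta$-oracle for $T$ provide one call of a $(1+3\theta)s\delta$-oracle for $R$.*

*Proof.* The mapping $z\mapsto(1-s)x+sTz$ is a $\theta$-contraction of $K$. This gives the existence of $R$, the equality of the fixed point sets, and (2.3). Since $x=Rx+\frac s{1-s}(I-T)Rx$, inequality (1.1) shows that $R$ is nonexpansive.

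We have $\|x-TRx\|=\|x-Rx\|/s$ and $\|TRx-Tx\|\le L\|x-Rx\|$, which give (2.1). Finally, $\|x-Rx\|\le sD$, so
$$\|z_j-Rx\|\le\theta^jsD+\frac{s\delta}{1-\theta}\le(1+3\theta)s\delta.\qquad\square$$

## 3. Main Results

We first describe an algorithm. Fix $u\in K$, an integer $m\ge2$ and a mapping $S:K\to K$. Define $H_k:K^k\to K$ for $k=m,m-1,\dots,1$ as follows. Put $H_m(v_1,\dots,v_m)=(v_1+\dots+v_m)/m$. For $k\ge2$ and $v\in K^{k-1}$, put
$$w_0=u,\qquad w_{i+1}=SH_k(v,w_i)\quad(0\le i<m),\qquad H_{k-1}(v)=H_k(v,w_m).\tag{3.1}$$
The output is $x=H_1(u)$. Its computation takes fewer than $(m+1)^{m-1}$ evaluations of $S$, each at a prescribed convex combination of $u$ and earlier values.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a Banach space, with $\operatorname{diam}K\le D$.*

(a) *If $S$ is $\eta$-nonexpansive and $0<\eta\le D$, the output of (3.1) satisfies*
$$\|x-Sx\|\le\eta\log\frac{eD}\eta+\frac{2D}m.$$

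(b) *Let $T:K\to K$ be nonexpansive and $0<\delta\le D/2$. Run (3.1) with a $\delta$-oracle for $T$, reusing the first answer when a query is repeated. Then*
$$\|x-Tx\|\le\delta+2\delta\log\frac{D+\delta}{2\delta}+\frac{2D}m.$$

(c) *Let $T:K\to K$ be an $L$-Lipschitz pseudocontraction, $L\ge1$. Let $0<\delta\le D/3$ and $B=\log(LD/\delta)$. There is an algorithm, whose number of calls of a $\delta$-oracle depends only on $L$ and $D/\delta$, with output satisfying*
$$\|x-Tx\|\le2\delta(B+\log B+9).$$

*Proof.* Let $S$ be $\eta$-nonexpansive. We show by downward induction on $k$ that
$$\|H_k(v)-H_k(v')\|+\eta\le\frac1k\Big(\sum_{j=1}^k\|v_j-v_j'\|+m\eta\Big),\qquad v,v'\in K^k.\tag{3.2}$$
This is clear for $k=m$. Assume it for some $k\ge2$. Take $v,v'\in K^{k-1}$, with sequences $w_i,w_i'$ as in (3.1), and put
$$A=\frac1{k-1}\Big(\sum_{j<k}\|v_j-v_j'\|+m\eta\Big).$$
If $\|w_i-w_i'\|\le A$, then
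$$\|H_k(v,w_i)-H_k(v',w_i')\|+\eta\le\frac{(k-1)A+A}k=A,$$
and, for $i<m$, this gives $\|w_{i+1}-w'_{i+1}\|\le A$. Since $w_0=w_0'$, the last display holds for $i=m$. This is (3.2) for $k-1$.

Now put $v_1=u$. For $k=2,\dots,m$, let $v_k$ be the point $w_m$ in (3.1) associated with $v=(v_1,\dots,v_{k-1})$. Then $x=H_k(v_1,\dots,v_k)$ for every $k$. In particular, $x=\frac1m\sum_kv_k$.

Fix $k\ge2$ and this $v$. Put $z_i=H_k(v,w_i)$, $d_0=D$, and $d_i=\|z_i-z_{i-1}\|+\eta$ for $1\le i\le m$. Then $\|w_i-w_{i-1}\|\le d_{i-1}$, so (3.2) gives $d_i\le(d_{i-1}+m\eta)/k$. Since $z_m=x$, the point $x^{(k)}=z_{m-1}$ satisfies
$$v_k=Sx^{(k)},\qquad\|x-x^{(k)}\|+\eta\le\frac{m\eta}{k-1}+2^{-m}D.\tag{3.3}$$

(a) By (3.3),
$$\|x-Sx\|\le\frac Dm+\frac1m\sum_{j=1}^{m-1}\min\Big\{D,\frac{m\eta}j\Big\}+2^{-m}D\le\int_0^1\min\Big\{D,\frac\eta r\Big\}\,dr+\frac{2D}m.$$
The integral equals $\eta\log(eD/\eta)$.

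(b) Let $S$ equal the oracle's answer at the queried points, and let $S=T$ elsewhere. Then $S$ is $2\delta$-nonexpansive, and $\|v_k-Tx\|\le\min\{D,\delta+\|x^{(k)}-x\|\}$ for $k\ge2$. Using (3.3) as in (a), we obtain
$$\|x-Tx\|\le\int_0^1\min\Big\{D,\frac{2\delta}r-\delta\Big\}\,dr+\frac{2D}m,$$
which is the stated bound.

(c) Use Lemma 2.2 with $\theta=1/(2B)$, and apply (b) to $R$ with error level $(1+3\theta)s\delta\le D/2$. Choose $m$ so large that $2(1+\theta)D/(sm)\le\delta/2$. By (2.1),
$$\|x-Tx\|\le(1+\theta)(1+3\theta)\,\delta\,\big(1+2B+2\log(2B)\big)+\delta/2.$$
Since $B\ge1$, we have $(1+\theta)(1+3\theta)\le1+3/B$ and $1+2B+2\log(2B)\le5B$. The right side is therefore at most $\delta(2B+2\log B+18)$. $\square$

The next theorem shows that these estimates are essentially the best possible.

**Theorem 3.2.** *There is a closed convex set $K\subset C[0,1]$ of diameter one such that the following hold for all $0<\delta\le1/2$ and $\varepsilon>0$.*

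(a) *With $\eta=2\delta$, some $\eta$-nonexpansive mapping $S:K\to K$ satisfies $\|x-Sx\|\ge\eta\log(e/\eta)-\varepsilon$ for all $x\in K$.*

(b) *For every $N$ and every deterministic or randomized algorithm with $N$ evaluations, there are a nonexpansive $T:K\to K$ with a fixed point and a $\delta$-oracle for $T$ such that, with probability at least $1-\varepsilon$, the output satisfies*
$$\|x-Tx\|\ge\delta+2\delta\log\frac1{2\delta}-\varepsilon.$$

*Proof.* In Steps 1–4 we fix $h\in(0,1/2]$.

*Step 1. Construction of a convex set.* Let $\varphi(k)=h$ for even $k$ and $\varphi(k)=0$ for odd $k$. On the nonnegative integers define $\rho(k,k)=0$ and
$$\rho(k,l)=\rho(l,k)=2h+\varphi(k)-\varphi(l),\qquad k<l.\tag{3.4}$$
Distinct integers of the same parity are at distance $2h$, and integers of opposite parity are at distance $h$ or $3h$. Two steps of length $h$ preserve parity, so $\rho$ is a metric.

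Let $\mathcal P(A)$ denote the finitely supported probability measures on $A$ with rational weights. We identify a point with its Dirac measure. Put
$$M_0=\{*\},\qquad M_k=M_{k-1}\cup\{(x,k):x\in\mathcal P(M_{k-1})\},\qquad M=\bigcup_kM_k.$$
Define $c$ on $M_0,M_1,\dots$ in turn by $c(*,*)=0$, $c(*,a)=c(a,*)=1$ for $a\ne*$, and
$$c\big((x,k),(y,l)\big)=\min\{1,\ W(x,y)+\rho(k,l)\}.\tag{3.5}$$
Here $W(x,y)$ involves only distances defined at an earlier stage. By induction, $c$ is a metric on the countable set $M$.

Let $E_h$ be the space given by Lemma 2.1, and let $K_h$ be the closure of $\mathcal P(M)$ in $E_h$. This set is convex, contains $0$ and has diameter one.

Our main task is to prove that
$$\|x-(x,n)\|\ge2h\log\frac e{2h}\qquad\text{whenever $n$ is odd and }x\in\mathcal P(M_{n-1}).\tag{3.6}$$

*Step 2. Coupled Markov chains.* Fix such $x$ and $n$, and write $o=(x,n)$. For $a=(y,k)$ put $\pi(a)=y$, and call $\ell(a)=k$ the *label* of $a$. Put $\pi(*)=*$ and $\ell(*)=0$. Along the Markov chain with kernel $\pi$, the label strictly decreases until the chain reaches $*$.

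For each ordered pair $(a,b)$ fix an optimal coupling $\Gamma_{a,b}$ of $\pi(a)$ and $\pi(b)$. By (3.5),
$$c(a,b)=\rho(\ell(a),\ell(b))+\int c\,d\Gamma_{a,b}\qquad\text{if }c(a,b)<1.\tag{3.7}$$

We construct random points $X^s_t$ for integers $0\le s\le t$. Particle $s$ starts at time $s$ from $X^s_s=o$. To pass from time $t$ to time $t+1$, first draw $X^t_{t+1}$ from $\pi(o)$. Then, for $s=t-1,\dots,0$ in this order, draw $X^s_{t+1}$ from the conditional law of the first coordinate of $\Gamma_{X^s_t,X^{s+1}_t}$, given that the second coordinate equals $X^{s+1}_{t+1}$. The draw of $X^s_{t+1}$ uses its own independent uniform variable $U_{s,t}$, through a rule invariant under shifts of $(s,t)$.

By downward induction on $s$, given the history up to time $t$, the point $X^s_{t+1}$ has law $\pi(X^s_t)$. For $s<t$, the pair $(X^s_{t+1},X^{s+1}_{t+1})$ has law $\Gamma_{X^s_t,X^{s+1}_t}$.

The *window* $[s,t]$ is the array $(X^{s'}_{t'})_{s\le s'\le t'\le t}$. It is a function of the variables $U_{s',t'}$ with $s\le s'\le t'<t$. Hence its law depends only on $t-s$, and the windows $[0,s]$ and $[s,\infty)$ are independent.

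Let $\zeta_s$ be the first time $t\ge s+1$ at which $c(X^s_t,X^{s+1}_t)=1$, with $\zeta_s=\infty$ if there is none. Put
$$\gamma=\mathbb P(\zeta_0<\infty),\qquad c_t=c(X^0_t,X^1_t),\qquad\rho_t=\rho(\ell(X^0_t),\ell(X^1_t)).$$
By (3.7), for $t\ge1$,
$$\mathbb E[c_t;\zeta_0\ge t]=\mathbb P(\zeta_0=t)+\mathbb E[\rho_t;\zeta_0>t]+\mathbb E[c_{t+1};\zeta_0\ge t+1].$$
We have $\mathbb Ec_1=\|x-o\|$. Also $c_t=0$ for $t>n$, since both particles are then at $*$. Summation gives
$$\|x-o\|=\gamma+\sum_{t=1}^n\mathbb E[\rho_t;\zeta_0>t].\tag{3.8}$$

*Step 3. Counting records.* Call $[s,t]$ *intact* if $\zeta_{s'}>t$ for all $s\le s'<t$. Subwindows of an intact window are intact. No particle of an intact window is at $*$, because $X^t_t=o$ and $*$ is at distance one from every other point. In particular, an intact window has $t-s<n$.

Put
$$\lambda[s,t]=\min_{s\le s'\le t}\ell(X^{s'}_t).$$
Then $\lambda[t,t]=n$. Since the label of each particle strictly decreases,
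$$\lambda[0,t]<\lambda[0,s]\qquad\text{if $[0,t]$ is intact and }s<t.\tag{3.9}$$
For $s<t$, call $[s,t]$ a *record* if it is intact and $\lambda[s,t]<\lambda[s+1,t]$. Intactness, being a record, and the value $\lambda[s,t]$ are all determined by the window $[s,t]$. For $1\le k\le n$ define
$$A_k=\sum_{t\ge0}\mathbb P\big([0,t]\text{ is intact},\ \lambda[0,t]\ge k\big),$$
$$b_k=\sum_{t\ge1}\mathbb P\big([0,t]\text{ is a record},\ \lambda[0,t]=k\big),\qquad b=\sum_kb_k.$$
Note that $A_n=1$ and $A_1=\sum_t\mathbb P([0,t]\text{ is intact})$.

Suppose that $[0,t]$ is intact and $\lambda[0,t]=k<n$. Let $s$ be the largest index with $\lambda[s,t]=k$. Then $s<t$ and $[s,t]$ is a record. Moreover, $[0,s]$ is intact, and $\lambda[0,s]\ge k+1$ by (3.9). Summing over $s,t$ and using independence, we get
$$A_k-A_{k+1}\le A_{k+1}b_k.$$
Therefore $A_1\le\prod_k(1+b_k)\le e^b$.

The window $[0,n]$ is never intact. Consider the first $t$ for which $[0,t]$ is not intact. Some $s<t$ has $\zeta_s=t$, and $[0,s]$ is intact. By independence again,
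$$1\le\sum_{s\ge0}\mathbb P([0,s]\text{ is intact})\,\mathbb P(\zeta_s<\infty)=A_1\gamma.$$
Thus $\gamma>0$ and
$$b\ge\log(1/\gamma).\tag{3.10}$$

To compare $b$ with (3.8), look at all particles at time $n$ and write $\ell_s=\ell(X^s_n)$. Let $s_1>\dots>s_J$ be the indices $s$ for which $[s,n]$ is a record, and put $s_0=n$. Shift invariance gives $b=\mathbb EJ$. It also shows that the sum in (3.8) equals $\mathbb EZ$, where
$$Z=\sum_{s=0}^{n-1}\rho(\ell_s,\ell_{s+1})\,\mathbf 1_{\{\zeta_s>n\}}.$$
The window $[s_J,n]$ is intact, and $n=\ell_{s_0}>\ell_{s_1}>\dots>\ell_{s_J}$. By the triangle inequality and (3.4),
$$Z\ge\sum_{j=1}^J\rho(\ell_{s_j},\ell_{s_{j-1}})=2hJ+\varphi(\ell_{s_J})-\varphi(n)\ge2hJ,$$
because $n$ is odd. Now (3.8) and (3.10) give
$$\|x-o\|\ge\gamma+2h\log(1/\gamma).$$
The right side is smallest at $\gamma=2h$. This proves (3.6).

*Step 4. The mappings.* For $x\in\mathcal P(M)$, let $k(x)$ be the least $k$ with $x\in\mathcal P(M_k)$, and put
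$$S_0x=(x,\,2k(x)+1).$$
By (3.5), $S_0$ is $2h$-nonexpansive. By (3.6), it moves every point by at least $2h\log(e/(2h))$.

Define $P_m:M\to M$ recursively by $P_0\equiv*$ and
$$P_m*=*,\qquad P_m(x,k)=(P_{m-1}x,\ \min\{k,2m\}),$$
where mappings act on measures by push-forward. Induction on $m$ gives $\ell(P_ma)=\min\{\ell(a),2m\}$, so the pair on the right belongs to $M$. It also shows that $P_m$ is the identity on $M_m$.

The mapping $k\mapsto\min\{k,2m\}$ is nonexpansive for $\rho$, because $\rho(k,2m)=h+\varphi(k)\le\rho(k,l)$ when $k<2m\le l$. By (3.5) and induction, $P_m$ is nonexpansive on $M$, and hence on $\mathcal P(M)$.

Consequently, for $m\ge1$, the formula
$$T_mx=(P_{m-1}x,\ 2m)$$
defines a nonexpansive mapping, which extends by continuity to a self-mapping of $K_h$. Put $a_0=*$ and $a_m=(a_{m-1},2m)$. Then $P_{m-1}a_m=a_{m-1}$ by induction, so $a_m$ is a fixed point of $T_m$. If $k(x)<m$, then $T_mx=(x,2m)$, and (3.4) gives
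$$\|T_mx-S_0x\|=h.\tag{3.11}$$

*Step 5. Conclusion.* Form the $c_0$-sum of the spaces $E_h$ over rational $h\in(0,1/2]$. Let $K$ consist of its elements $x=(x_h)$ with $x_h\in K_h$ for every $h$. This set is closed and convex and has diameter one. The sum is separable, so it embeds linearly and isometrically in $C[0,1]$ by the Banach–Mazur theorem. We regard each $K_h$ as a subset of $K$.

Choose a rational $h\in(0,\delta)$ and $0<\xi\le\delta-h$ such that
$$2h\log\frac e{2h}-2\xi\ge2\delta\log\frac e{2\delta}-\varepsilon.$$
Enumerate $\mathcal P(M)\subset K_h$. For $x\in K$, let $q(x)$ be its first element within distance $\xi$ of $x_h$, and put $Sx=S_0q(x)$. Then $S$ is Borel and $2\delta$-nonexpansive, and $\|x-Sx\|\ge2h\log(e/(2h))-\xi$. This proves (a).

For (b), run the algorithm with answers given by $S$. There are finitely many queries, so we can choose $m$ such that, with probability at least $1-\varepsilon$, every query $x$ and the output satisfy $k(q(x))<m$.

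Put $Tx=T_mx_h$. Let the oracle answer $Sx$ if $k(q(x))<m$, and $Tx$ otherwise. By (3.11), its error is at most $h+\xi\le\delta$. On the event just described the run is unchanged, and its output satisfies
$$\|x-Tx\|\ge\|q(x)-S_0q(x)\|-h-2\xi\ge2\delta\log\frac e{2\delta}-\delta-\varepsilon.$$
This proves (b). $\square$

Let $r_L(\delta)$ be the infimum of the numbers $r$ with the following property. For some $N$, on every nonempty closed convex set of diameter at most one in a Banach space, some algorithm with $N$ evaluations achieves residual at most $r$ for every $L$-Lipschitz pseudocontractive self-mapping and every $\delta$-oracle. The case $L=1$ is that of nonexpansive mappings. Theorems 3.1 and 3.2 answer Question 1.3 as follows.

**Corollary 3.3.** *For $0<\delta\le1/2$,*
$$0\le r_1(\delta)-\Big(\delta+2\delta\log\frac1{2\delta}\Big)\le2\delta^2.$$
*For every fixed $L\ge1$, we have $r_L(\delta)\sim2\delta\log(1/\delta)$ as $\delta\to0$. Moreover, for $0<\eta\le D$,*
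$$\sup_{K,S}\ \inf_{x\in K}\|x-Sx\|=\eta\log\frac{eD}\eta,$$
*where $K$ ranges over the closed convex sets of diameter $D$ in Banach spaces, and $S$ over their $\eta$-nonexpansive self-mappings.*

Scheme (3.1) is expensive. We now give an efficient iteration with the same order of accuracy. Fix $0<a\le1$, put $\beta_k=(k+1)^{-a}$ and $p_k=\beta_{k-1}-\beta_k$, and define
$$x_n=\beta_nu+\sum_{k=1}^np_k\,y_{n-k},\qquad n\ge0.\tag{3.12}$$
Here $y_n$ will be an approximate value of $T$, or of its resolvent, at $x_n$. For $a=1$ the scheme reads
$$x_n=\frac u{n+1}+\sum_{k=1}^n\frac{y_{n-k}}{k(k+1)}.$$

**Lemma 3.4.** *Let $N\ge1$ and $0<\eta\le D$. Let $\{u,y_0,\dots,y_N\}$ be a subset of a normed space with diameter at most $D$, and define $x_0,\dots,x_N$ by (3.12). Suppose that $\|y_i-y_j\|\le\|x_i-x_j\|+\eta$ for $0\le i,j\le N$. Put $\Lambda=\min\{(1-a)^{-1},\,1+\log(2N)\}$, where $0^{-1}=\infty$. Then*
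$$\|x_N-y_N\|\le\frac{6\Lambda^2D}{N^a}+6\Lambda\eta\Big(2+\log_2\min\{N,(D/\eta)^{1/a}\}\Big).$$

*Proof.* Put $y_i=u$ for $i<0$, so that $x_n=\sum_{k\ge1}p_ky_{n-k}$. The numbers $p_k$ decrease and sum to one. For integers $1\le G\le2N$,
$$\mu(G):=\sum_{k\ge1}p_k\min\{k,G\}=\sum_{k=1}^Gk^{-a}\le\Lambda G^{1-a}.\tag{3.13}$$
Let $G_*$ be the least power of two with $G_*\ge\min\{N,(D/\eta)^{1/a}\}$. Put
$$\mathcal G=\{1,2,4,\dots,G_*\},\qquad V(g)=6\sum_{G\in\mathcal G}G^{a-1}\min\{g,G\}.$$
We prove by induction on $n\in\{0,\dots,N\}$ that, for all integers $g\ge1$,
$$\|y_n-y_{n-g}\|\le D\min\Big\{1,\frac{6\Lambda g}n\Big\}+\eta V(g).\tag{3.14}$$
The minimum is read as $1$ when $n=0$.

The claim is immediate if $6\Lambda g\ge n$. Suppose that $6\Lambda g<n$. If $g>G_*$, then $G_*<N$, so $\eta V(g)\ge6\eta G_*^a\ge D$ and the claim again holds. Assume therefore that $g\le G_*$.

For $1\le k\le g$ and $j\ge1$, put $q_{kj}=p_{k+(j-1)g}-p_{k+jg}\ge0$. Comparing coefficients gives
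$$x_n-x_{n-g}=\sum_{k,j}q_{kj}\,(y_{n-k}-y_{n-k-jg}).\tag{3.15}$$
Also $\sum_k\sum_{j\ge J}q_{kj}=\beta_{(J-1)g}-\beta_{Jg}$, and hence $\sum q_{kj}\min\{j,J\}=1-\beta_{Jg}$. For real $G\ge g$, take $J=\lceil G/g\rceil$. Since $Jg+1\le3G$, we obtain
$$\sum q_{kj}\min\{jg,G\}\le g\Big(1-\frac1{3G^a}\Big).\tag{3.16}$$
For $G<g$ the left side is at most $G$. Thus no term of $V$ increases under this averaging. Using (3.16) for the element $G\in\mathcal G$ with $g\le G<2g$, we get
$$\sum q_{kj}V(jg)\le V(g)-2g/G\le V(g)-1.\tag{3.17}$$

Next,
$$\sum q_{kj}\,kj=\sum_{k=1}^gk\sum_{j\ge0}p_{k+jg}\le\mu(g).$$
Take $G=n/(6\Lambda)>g$. For $k\le g$ we have $n/(n-k)\le1+2k/n$. Therefore (3.16) and (3.13) give
$$\sum q_{kj}\min\Big\{1,\frac{6\Lambda jg}{n-k}\Big\}\le\frac gG\Big(1-\frac1{3G^a}+\frac{2\mu(g)}n\Big)\le\frac gG=\frac{6\Lambda g}n.\tag{3.18}$$
Apply the induction hypothesis to each term of (3.15). By (3.17) and (3.18),
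$$\|x_n-x_{n-g}\|\le\frac{6\Lambda Dg}n+\eta(V(g)-1).$$
Adding $\eta$ proves (3.14).

Finally, (3.14) and (3.13) yield
$$\|y_N-x_N\|\le\sum_kp_k\|y_N-y_{N-k}\|\le\frac{6\Lambda D\mu(N)}N+6\eta\sum_{G\in\mathcal G}G^{a-1}\mu(G)\le\frac{6\Lambda^2D}{N^a}+6\Lambda\eta|\mathcal G|.$$
Since $|\mathcal G|=1+\log_2G_*$, the lemma follows. $\square$

**Theorem 3.5.** *Let $K,D,T,L,\delta$ be as in Theorem 3.1(c), and let $u\in K$. In (3.12), let $y_n$ be the result of $\lceil\log_2(2D/\delta)\rceil$ steps of (2.2), with $x=x_n$, $\theta=1/2$ and a $\delta$-oracle for $T$. If $L=1$, one may instead let $y_n$ be the oracle's answer at $x_n$. Then, for every $N\ge1$,*
$$\|x_N-Tx_N\|\le\begin{cases}C_a\Big(\dfrac{LD}{N^a}+\delta\log\dfrac{LD}\delta\Big),&0<a<1,\\[3mm]C\log^2(2N)\Big(\dfrac{LD}N+\delta\Big),&a=1,\end{cases}$$
*where $C_a$ depends only on $a$.*

*Proof.* By Lemma 2.2, $\|y_n-Rx_n\|\le5\delta/(4L)$. The point $x_N$ does not depend on $y_N$, so we may take $y_N=Rx_N$. Apply Lemma 3.4 with $\eta=5\delta/(2L)$, and multiply by $3L$ according to (2.1). For the alternative with $L=1$, take $y_N=Tx_N$ and $\eta=2\delta$. $\square$

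We turn to random perturbations. Let $E$ be separable and of type 2, and let $\tau$ be a constant such that
$$\mathbb E\Big\|\sum\xi_i\Big\|^2\le\tau^2\sum\mathbb E\|\xi_i\|^2$$
for independent centered random vectors $\xi_i$. Finite-dimensional spaces and the spaces $L_p$, $2\le p<\infty$, have type 2, and one can take $\tau^2\le C\log(2d)$ in $\ell_\infty^d$; see [12].

A *stochastic oracle of variance $\sigma^2$* answers $x$ with a fresh sample $Y\in K$. Its law depends measurably on $x$ and satisfies $\mathbb EY=Tx$ and $\mathbb E\|Y-Tx\|^2\le\sigma^2$. No continuity of the samples in $x$ is assumed.

**Theorem 3.6.** (a) *Let $E$ be as above and let $K\subset E$ be closed and convex, possibly unbounded. Let $T:K\to K$ be an $L$-Lipschitz pseudocontraction, $L\ge1$, with a fixed point $x^*$. Let $u\in K$ satisfy $\|u-x^*\|\le D$, and let $0<\varepsilon\le LD/2$. A point $x$ with $\mathbb E\|x-Tx\|\le\varepsilon$ can be computed from at most*
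$$C\,\frac{LD}\varepsilon\Big(1+\frac{\tau^2\sigma^2}{\varepsilon^2}\Big)\log^7\frac{LD}\varepsilon$$
*calls of a stochastic oracle of variance $\sigma^2$.*

(b) *Let $0<\varepsilon\le1/20$, $\sigma>0$, $d=\lfloor1/(2\varepsilon)\rfloor$ and $K=E=\ell_\infty^d$. Suppose that an algorithm with $N$ evaluations achieves $\mathbb E\|x-Tx\|\le\varepsilon$ for every nonexpansive $T$ with a fixed point in the unit ball and every stochastic oracle of variance $\sigma^2$. Then $N\ge\sigma^2/(64\varepsilon^3)$. In particular, the exponent $3$ in (a) cannot be lowered uniformly over spaces.*

*Proof.* (a) Run (3.12) with $a=1$ up to an index $N$. Compute $y_n$ by $\lceil\log_2(8N+8)\rceil$ steps of (2.2) with $\theta=1/2$, replacing each value of $T$ by the mean of
$$b=1+\Big\lceil\big(2\tau\sigma(N+1)/(LD)\big)^2\Big\rceil$$
samples. Then $\mathbb E\|e_i\|\le LD/(2N+2)$.

We claim that $\mathbb E\|x_n-x^*\|\le2D$ for $n\le N$. Whenever this holds, $\mathbb E\|x_n-Rx_n\|\le4D$, and (2.3) gives
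$$\mathbb E\|y_n-Rx_n\|\le\frac D{N+1},\qquad\mathbb E\|y_n-x^*\|\le2D+\frac D{N+1}.$$
If the claim holds at all indices below $n$, then (3.12) gives
$$\mathbb E\|x_n-x^*\|\le2D-\beta_nD+\frac D{N+1}\le2D.$$
This proves the claim by induction.

Apply Lemma 3.4 in the space of integrable $E$-valued random vectors, with $y_N=Rx_N$, diameter bound $6D$ and $\eta=2D/(N+1)$. Together with (2.1), it gives
$$\mathbb E\|x_N-Tx_N\|\le CLD\,\frac{\log^2(2N)}N.$$
Take $N$ of order $(LD/\varepsilon)\log^2(LD/\varepsilon)$. The number of samples is $Nb\lceil\log_2(8N+8)\rceil$, which satisfies the stated bound.

(b) We adapt the probabilistic chain construction of [1, 6]. Choose $s\in\{-1,1\}^d$ uniformly at random, and put
$$m_i(x)=\max\{0,\min\{1,s_1x_1,\dots,s_{i-1}x_{i-1}\}\},$$
$$(Tx)_i=\operatorname{median}\{x_i-2\varepsilon,\ s_im_i(x),\ x_i+2\varepsilon\}.$$
Then $T$ is nonexpansive, $Ts=s$, and $\|Tx-x\|\le2\varepsilon$ everywhere. If $\|Tx-x\|<2\varepsilon$, induction on $i$ gives $s_ix_i>1-2\varepsilon i\ge0$ for all $i$. By Markov's inequality, the output therefore has all its signs correct with probability at least $1/2$.

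Let $q=\min\{1,4\varepsilon^2/\sigma^2\}$. The oracle answers $x+(Tx-x)/q$ with probability $q$, which we call a success, and answers $x$ otherwise. It is unbiased and has variance at most $\sigma^2$.

At a success, disclose $s_1,s_2,\dots$ up to and including the first index $k$ with $s_kx_k\le0$, or all signs if there is no such index. These signs determine $Tx$. The undisclosed signs remain independent and uniform, so each new sign ends the disclosure with probability at least $1/2$. A query thus discloses at most $2q$ new signs on average.

Treat the output as one further successful query. All $d$ signs are then disclosed with probability at least $1/2$, so $2qN+2\ge d/2$. Since $d-4\ge1/(4\varepsilon)$, we conclude that $N\ge1/(16\varepsilon q)\ge\sigma^2/(64\varepsilon^3)$. $\square$

**Remark 3.7.** For nonexpansive $T$, scheme (3.12) uses one evaluation per step and needs no knowledge of $\delta$, $D$ or the stopping index. For $a<1$, its error term does not grow with $N$. For $a=1$, its dependence on $N$ is within logarithmic factors of the order $D/N$, which is optimal for deterministic methods even with exact evaluations in Hilbert spaces [18].

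**Remark 3.8.** The number of evaluations in Theorem 3.2(b) has to be fixed before $T$ is chosen. On a bounded separable $K$, one can query a dense sequence until an answer lies within $2\delta$ of its query. This gives residual at most $3\delta$, but for small $\delta$ the theorem shows that the length of such a search has no bound independent of $T$.

**Remark 3.9.** The lower bounds describe the worst case over convex sets, and particular sets may allow smaller residuals. For $1\le L\le D/\delta$, the bound in Theorem 3.1(c) is optimal up to an absolute factor. We have not determined the optimal dependence on larger $L$.
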